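\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\title{Asymptotic Exchangeability of Teacher and Students\\ under the Noiseless Online Perceptron Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\mathop{\rm sign}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An ensemble of $K$ students, differing only in their random initial conditions,
is trained online on one sequence of noiseless examples. For the perceptron rule
with learning rate $c/t$, and $c$ above an explicit threshold, the teacher is
proved to become exchangeable with the students: on the scale $1/t$, the limit
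law of the differences between the $K+1$ weight vectors is invariant under all
permutations. This holds in fixed dimension, for smooth, locally identifiable
architectures and regular input distributions, conditionally on convergence to
the teacher. It extends to soft rules, such as gradient descent on the cross
entropy, if their temperature falls faster than $1/t$. Asymptotically, the vote
is then calibrated up to order $1/K$, disagreement and generalization error have
the same law, even for a different regular test distribution, and the ensemble
yields confidence intervals of known coverage. For a reflection rule with
isotropic inputs and initial conditions, exchangeability is exact at all times.
\end{abstract}

If the teacher is drawn from the prior and the students from the posterior, as
in Gibbs learning \cite{Opp91}, teacher and students are exchangeable. The
spread of the ensemble, which can be observed without labels, then measures its
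error. An online ensemble has no apparent reason to share this property. Its
members see each example once, all in the same order, and their initial
conditions need bear no relation to the teacher.

There is evidence, nevertheless, that it does. For isotropic Gaussian inputs in
the limit of infinite dimension, Urbanczik \cite{Urb99} found that under the
perceptron rule the student--student and student--teacher overlaps
asymptotically obey one and the same differential equation; see also
\cite{Miy05}. Ensembles of deep networks are empirically well calibrated
\cite{Lak17}. The rate at which two networks disagree is close to their test
error \cite{Nak20}, even if only their initialization differs \cite{Jia22}.
Jiang et al.\ \cite{Jia22} proved that calibration implies this equality in the
mean, and left open why calibration should hold. The positive results known to
us supply the students with randomness that imitates that of the problem. They
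use independent training sets for nearest neighbour rules \cite{Nak20}, or
draws from the prior and simulated observation noise in linear and linearized
models \cite{Bur98,He20}. Closest in spirit to what follows is the observation,
in data assimilation, that differences between such perturbed linear filters
evolve like their errors \cite{Ber06}.

Here we show that in noiseless classification the learning rule itself can
create the full permutation symmetry, for a fixed teacher and without injected
noise. The inputs $\xi^t\in\R^N$ are independent and identically distributed. A
network with weights $J\in\R^d$ has the output $\sign F(J,\xi)$. The teacher has
weights $B$, field $y=F(B,\xi)$ and output $\tau=\sign y$. The students
$J_1,\dots,J_K$, with $K\ge2$, start at some time $t_0$ from independent,
identically distributed weights, which are independent of the inputs. They all
receive the same examples. We give the teacher the index $0$, so that $J_0=B$,
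and denote the outputs on a test input by $\sigma_0=\tau,\sigma_1,\dots,\sigma_K$.

The mechanism is easiest to see in a case where it is exact. Let
$F=J\cdot\xi$ with $|J|=|B|=1$, and let a student who errs be reflected,
$J\to J-2(J\cdot\xi)\xi/|\xi|^2$. This is the rule of \cite{Mot54,Das09}.

\begin{theorem}
Let $N\ge2$, let the input distribution be rotation invariant with no atom at
$0$, and let the students start uniformly on the unit sphere. Under the
reflection rule, at every time, the laws of the overlap matrix
$Q_{ij}=J_i\cdot J_j$ and of the outputs $\sigma_i$ on a new input are invariant
under all permutations of $\{0,\dots,K\}$.
\end{theorem}

Indeed, put $x_i=J_i\cdot\xi/|\xi|$. A step replaces $x_i$ by $\tau|x_i|$ for
every $i$, including $i=0$, and leaves the components orthogonal to $\xi$ alone.
Hence
\[
Q_{ij}\to Q_{ij}+|x_ix_j|-x_ix_j ,
\]
and the label has dropped out. The law of $(x_0,\dots,x_K)$ depends only on $Q$.
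So $Q$ is a Markov chain whose kernel commutes with permutations. Its initial
law is invariant, because it would be the same if $B$ were uniform too. Since
$\sigma_i=\sign x_i$, the theorem follows.

This argument needs isotropy and a special start. To dispense with both, and to
admit general architectures, we turn to the rule
\begin{equation}
J^{t+1}=J^t+\eta_t\,\tau a\,\nabla_JF(J^t,\xi^t),\qquad
a=\phi\big(-\beta_t\tau F(J^t,\xi^t)\big),\qquad \eta_t=c/t. \label{rule}
\end{equation}
Here $\phi$ is a distribution function with $\phi(-x)=1-\phi(x)$ and a
continuous derivative $\phi'(x)\le Ce^{-|x|}$. The $\beta_t\in(0,\infty]$ are
deterministic. For $\beta_t=\infty$ the factor $a$ is the indicator of an error,
and we call (\ref{rule}) the perceptron rule. For logistic $\phi$, (\ref{rule})
is stochastic gradient descent on the cross entropy of the logit $\beta_tF$. The
relevant parameter is
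\[
b_t=\beta_t\eta_t ,
\]
the scale on which one update changes the logit. To include normalized weights
we allow the slightly more general update
\begin{equation}
J^{t+1}=J^t+\tau\int_0^{\eta_ta}G(J^t,v,\xi^t)\,dv , \label{gen}
\end{equation}
which is (\ref{rule}) when $G=\nabla_JF$.

Let $d\ge2$ and $g=\nabla_JF(B,\xi)$. For a unit vector $e$, let $\ell_e$ be the
distance of $g$ from the line $\R e$. We assume that there are
$\delta_0,p\in(0,1]$ and a function $m(\xi)\ge1$ with all moments finite such
that the following conditions hold, for $|J-B|\le\delta_0$ and $0\le v\le1$.
\begin{itemize}
\item[(A1)] $F$ is $C^2$ in $J$, with first and second derivatives bounded by
$m$. The function $G$ is $m$-Lipschitz in $J$, and $|G-g|\le m(|J-B|+v)$.
\item[(A2)] For each $k$ there is $C_k$ such that
$\E[m^k\ell_e^{-p};\,|F(J,\xi)|\le r]\le C_kr$ for all $e$ and all $r\le\delta_0$.
\item[(A3)] There is a finite measure $\nu$ on $\R^d$ such that, for continuous
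$\psi$ of compact support,
\[
r^{-1}\E\,\psi\big(F(J,\xi)/r,\,g\big)\to\iint\psi(h,g)\,dh\,\nu(dg)
\qquad(r\to0,\ J\to B).
\]
Further, $\nu$ dominates a positive multiple of the image of Lebesgue measure on
an open ball under a real analytic map $w\mapsto g(w)$ whose range lies in no
affine hyperplane.
\item[(A4)] Almost surely, no two students ever have exactly the same weights.
\end{itemize}
Thus $\nu$ describes the gradients on the teacher's decision surface, and the
second part of (A3) is an identifiability condition. The ball may have much
lower dimension than $d$. We shall verify all four conditions for perceptrons
and for fully connected committee machines.

Let $\lambda>0$ be the least eigenvalue of $\Sigma=\int gg^T\nu(dg)$. Let $\cE$
be the event that all $K$ students converge to $B$, and put
$U_i^t=(J_i^t-B)/\eta_t$. We call the law of $(Z_1,\dots,Z_K)$
\emph{exchangeable with the teacher} if, with $Z_0=0$, the law of the array
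$(Z_i-Z_j)_{0\le i,j\le K}$ is invariant under all permutations of
$\{0,\dots,K\}$.

\begin{theorem}
Assume {\rm (A1)--(A4)} and $c\lambda>1$. There is a law $\pi$ on $(\R^d)^K$
which is exchangeable with the teacher, has a density and finite second moments,
depends only on $K$ and $c\nu$, and has the following properties.
\begin{itemize}
\item[(a)] If $\Pr(\cE)>0$ and $b_t\to\infty$, in particular for the perceptron
rule, the law of $U^t$ given $\cE$ converges weakly to $\pi$.
\item[(b)] For all $\varepsilon,q>0$ there is $b_*<\infty$ such that, if
$\Pr(\cE)\ge q$ and $\liminf b_t\ge b_*$, this conditional law is within
Prokhorov distance $\varepsilon$ of $\pi$ for all large $t$.
\end{itemize}
If instead $b_t$ is a sufficiently small constant, the ensemble collapses:
$U_i^t-U_j^t\to0$ almost surely on $\cE$, for all students $i,j$.
\end{theorem}

To state the consequences, let the test inputs have any distribution that
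satisfies (A1), (A2) and the limit relation in (A3) with some $\nu'\ne0$. It may
differ from the training distribution. Let $\epsilon_{ij}^t$ be the probability,
over the test input, that $\sigma_i\ne\sigma_j$. So $\epsilon_{01}^t$ is the
generalization error of student $1$.

\begin{corollary}
In case {\rm (a)}, conditionally on $\cE$ and as $t\to\infty$:
\begin{itemize}
\item[(i)] The error $t\epsilon^t_{01}$ and the disagreement $t\epsilon^t_{12}$
have the same limit law, with a finite, positive mean. The probability that
$\epsilon_{01}^t\le\max_{j\ge2}\epsilon_{1j}^t$ tends to $1-1/K$.
\item[(ii)] Let $f$ be the fraction of students voting $+1$. Let
$\langle\cdot\rangle$ denote the mean of the limit law of $t$ times a test
average. For every $1$-Lipschitz $\psi$,
\[
\big|\big\langle\psi(f)\,(\one\{\tau=1\}-f)\big\rangle\big|
\le\frac{1}{2K}\big\langle\one\{\sigma_1\ne\tau\}\big\rangle .
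\]
\item[(iii)] If a real function $A$ is differentiable at $B$ with nonzero
gradient, then $A(B)$ lies between the least and the greatest of the $A(J_i^t)$,
$i\ge1$, with probability tending to $(K-1)/(K+1)$.
\item[(iv)] Under $\pi$, the second moment matrix of the average
$K^{-1}\sum_{i\ge1}Z_i$ is $\frac12(1+1/K)$ times that of $Z_1$.
\end{itemize}
\end{corollary}

For large $K$, (iv) says that averaging the weights reduces the root mean square
distance from the teacher by the factor $1/\sqrt2$. This is the factor found in
\cite{Urb99}. It thus depends neither on Gaussian inputs, nor on high dimension,
nor on the architecture.

The reason for the symmetry is as follows. At late times only inputs very near
the decision surface matter. On the scale of the ensemble they form a Poisson
process of points $(\alpha,h,g)\in[1,\infty)\times\R\times\R^d$ with intensity
$c\,d\alpha\,dh\,\nu(dg)$, where $\alpha$ is the rescaled time and $h$ the
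rescaled field of the teacher. At such a point the rescaled errors jump by
\begin{equation}
X_i\to X_i+\alpha^{-1}\big(\one\{h>0\}-\one\{h+g\cdot X_i>0\}\big)\,g .
\label{lim}
\end{equation}
The teacher $X_0=0$ obeys this rule too. Now regard $(X_0,\dots,X_K)$ only up to
a common translation. The term containing the label then drops out. What remains
is that a nonempty proper subset $S\subset\{0,\dots,K\}$ is shifted by
$-g/\alpha$ at the rate $c\,\gamma_S(X,g)\,\nu(dg)$, where
\begin{equation}
\gamma_S(X,g)=\Big(\min_{i\in S}g\cdot X_i-\max_{i\notin S}g\cdot X_i\Big)_+ .
\label{gap}
\end{equation}
Nothing here distinguishes the index $0$. So exchangeability will follow if the
ensemble forgets its past. The obstacle is that points which coincide stay
together for ever, and nearby points are rarely separated. We shall show in turn
that the errors are of order $\eta_t$, that the points stay apart on this scale,
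that (\ref{lim}) is the limit dynamics, and that it forgets any configuration of
distinct points.

Below, $C$ denotes constants that do not depend on $t$, on the $\beta_t$ or on
the initial conditions. Time indices are often dropped, and a superscript $+$
marks the value after one step. For (a) and (b) we may assume
$1/\beta\le\eta\le1$.

Since $\ell_e\le m$, (A2) and the moments of $m$ give $\E[m^k;|F|\le r]\le Cr$
for all $r>0$. Splitting according to the dyadic size of $m$, or integrating
over $r$, we obtain
\begin{equation}
\begin{gathered}
\E[m^k;\,|F|\le mr]\le Cr,\qquad \E[m^ke^{-|F|/r}]\le Cr,\\
\E[m^k\ell_e^{-p};\,|F|\le mr\le\delta_0]\le Cr .
\end{gathered}\label{slab}
\end{equation}
These bounds show that $\nu$ has all moments. They also give the uniform
integrability needed to apply (A3) to the unbounded, almost everywhere
continuous functions used below.

\emph{The errors are of order $\eta_t$.} Put $u=J-B$ and
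$s(u)=\one\{y>0\}-\one\{y+g\cdot u>0\}$. We have
$\tau a=\one\{y>0\}-\phi(\beta F)$ and $|F-y-g\cdot u|\le m|u|^2$. Hence, for
$|u|\le\delta_0$ and any $\tilde u$,
\[
|\tau a-s(\tilde u)|\le Ce^{-\beta|F|}
+\one\big\{|F|\le m(|u-\tilde u|+|u|^2)\big\},
\]
and (\ref{slab}) gives
\begin{equation}
\E\,m^k|\tau a-s(\tilde u)|\le C\big(1/\beta+|u-\tilde u|+|u|^2\big).
\label{sig}
\end{equation}
The choice $\tilde u=0$ yields $\E\,m^ka\le C(1/\beta+|u|)$. Together with (A1)
this implies $\E|u^+-u|^2\le C\eta^2(\eta+|u|)$ and
\begin{equation}
\E\,|u^+-u-\eta\,s(\tilde u)g|
\le C\eta\big(1/\beta+|u-\tilde u|+|u|^2+\eta^2\big). \label{lin}
\end{equation}
Apply (A3) with $J=B$ and $r=|u|$, along sequences on which $u/|u|$ converges.
This gives $\E\,s(u)g=-\Sigma u+o(|u|)$. Fix $\lambda'\in(1/c,\lambda)$. Use
(\ref{lin}) with $\tilde u=u$, and absorb the terms $C\eta^2|u|$ by Young's
inequality. For a small enough $\delta$ we get
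\begin{equation}
\E|u^+|^2\le(1-2\lambda'\eta)|u|^2+C\eta^3\qquad(|u|\le\delta). \label{drift}
\end{equation}
Since $2\lambda'c>2$, iteration shows that for every large $T$
\begin{equation}
\limsup_{t\to\infty}\ t^2\,
\E\Big[|u^t|^2;\ \max_{T\le k\le t}|u^k|\le\delta\Big]\le C , \label{second}
\end{equation}
with $C$ independent of $T$.

\emph{The points stay apart.} Consider two students $J,J'$. Put $\Delta=J-J'$,
$e=\Delta/|\Delta|$ and $r=2|\Delta|+\eta/\sqrt b$. By (\ref{gen}) and (A1),
\begin{equation}
\Delta^+=\Delta+\eta\tau(a-a')\bar G+R,\qquad
|\bar G-g|\le m(|u|+\eta),\qquad |R|\le\eta a'm|\Delta|, \label{pair}
\end{equation}
where $\bar G$ is an average of $G(J,v,\xi)$ over $v$. Call the example
\emph{close} if $|F(J,\xi)|\le mr$. Call step $t$ \emph{regular} if
\[
|u|,|u'|\le t^{-1/3},\qquad m\le t^{1/20},\qquad
\ell_e>t^{-1/5}\ \mbox{ in case the example is close.}
\]
For large $t$ the first two conditions imply $mr\le\delta_0$. Restrict to the
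event that both students have stayed within $\delta$ of $B$ since time $T$. By
(\ref{second}) the first condition fails with probability $O(t^{-4/3})$. The
second fails with probability $O(t^{-2})$. By (\ref{slab}) and (\ref{second}),
the third alone fails with probability $O(t^{-1-p/5})$. So if both students
converge to $B$, almost surely all late steps are regular.

Take a late regular step with a close example. Then $|\bar G-g|\le\ell_e/2$ and
$|\bar G|\le2m$. The line $\Delta+\R\bar G$ therefore passes the origin at a
distance of at least $|\Delta|\ell_e/(4m)$, and $|R|$ is at most half of this.
So $|\Delta^+|\ge|\Delta|\ell_e/(8m)$. By (\ref{slab}), such steps contribute at
most $Cr$ to $\E(|\Delta|/|\Delta^+|)^p$.

If the example is not close, then $|F(J',\xi)-F(J,\xi)|\le|F|/2$ and
$\beta|F|\ge m\sqrt b$, where $F=F(J,\xi)$. Thus
$|a-a'|\le C\beta m|\Delta|e^{-\beta|F|/2}$, and
\[
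\chi:=\frac{|\Delta^+-\Delta|}{|\Delta|}
\le Cb\,m^2e^{-m\sqrt b/4}\,e^{-\beta|F|/4}+\eta a'm .
\]
The first term is absent for $\beta=\infty$. On a regular step with $b$ and $t$
large, $\chi\le1/2$, so that $(|\Delta|/|\Delta^+|)^p\le1+2\chi$. By
(\ref{slab}), such steps contribute at most $C\eta(e^{-\sqrt b/4}+t^{-1/3})$ to
$\E\chi$.

Now let $V_t=(\eta_t/|\Delta^t|)^p$. Conditionally on the past,
\begin{align*}
\E[V_{t+1};\ \mbox{step $t$ regular}]
&\le V_t\Big(1-\frac p{t+1}\Big)
\Big(1+C|\Delta|+C\eta\big(b^{-1/2}+t^{-1/3}\big)\Big)\\
&\le\Big(1-\frac p{2t}\Big)V_t+C(\eta+|\Delta|),
\end{align*}
provided $t$ is large and $b$ exceeds a constant $b_0$. We used
$V_t|\Delta|\le\eta+|\Delta|$. Iterate this on the event that $V_T\le M$ and all
steps from $T$ up to the current one are regular. By (\ref{second}), the
expectation of $V_t$ on that event has limit superior at most $C$. Let
$M\to\infty$, using (A4), and then $T\to\infty$. This yields
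\begin{equation}
\limsup_{t\to\infty}\,
\Pr\big(\mbox{both students converge to }B,\ |\Delta^t|<\varepsilon\eta_t\big)
\le C\varepsilon^p . \label{apart}
\end{equation}

The distance from the teacher is handled by counting. Let $q_t$ be the
probability that a student converges to $B$ and has $|u^t|<\varepsilon\eta_t$.
In an ensemble of $n$ students, the number with this property exceeds the number
of pairs of them by at most one. So (\ref{apart}) gives
$\limsup q_t\le1/n+Cn\varepsilon^p$ for every $n$, and hence
$\limsup q_t\le C\varepsilon^{p/2}$.

Let $\cZ$ be the open set of those $z\in(\R^d)^K$ for which
$z_0=0,z_1,\dots,z_K$ are distinct. We have shown that the laws of $U^t$ given
$\cE$ are tight, and that their limit points live on $\cZ$. Moreover these limit
points have bounded second moments and are tight \emph{in $\cZ$}, uniformly over
all schedules and initial laws with $\liminf b_t>b_0$ and $\Pr(\cE)\ge q$.

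\emph{The limit dynamics.} In (\ref{lim}), the total jump rate and the mean
growth rate of $\max_i|X_i|$ are both at most $C\max_i|X_i|$. So the process
does not explode. Let $P_\Lambda(z,\cdot)$ be the law of $\Lambda X(\Lambda)$
when $X(1)=z$. By scaling, $P_\Lambda P_{\Lambda'}=P_{\Lambda\Lambda'}$. By
(\ref{gap}), $P_\Lambda$ commutes with the permutations of $\{0,\dots,K\}$. We
claim that
\begin{equation}
\mbox{Law}(U^t\mid U^n=z^n)\to P_\Lambda(z,\cdot) \label{window}
\end{equation}
whenever $n\to\infty$, $t/n\to\Lambda$, $z^n\to z$ and
$\inf_{k\ge n}b_k\to\infty$.

To see this, compare each student with the linearized student
$\tilde u^{k+1}=\tilde u^k+\eta_ks(\tilde u^k)g^k$, started from
$\tilde u^n=u^n$. Stop when some $|u_i|$ exceeds $M\eta_n$. Since
$\sum_{k=n}^t\eta_k$ is bounded, (\ref{lin}) and Gronwall's inequality give
$\E\max_k|u^k-\tilde u^k|=o(\eta_n)$ up to and including the stopping time.

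Next, the points $(k/n,\,y^k/\eta_n,\,g^k)$, $n\le k<t$, are independent. Each
falls into the region $|h|\le M|g|$ with probability $O(1/n)$. By (A3) and
(\ref{slab}), their mean measure on this region converges weakly to
$c\,d\alpha\,dh\,\nu(dg)$. Hence they converge there to the Poisson process,
which has finitely many points in the region. As long as all
$|\tilde u_i|\le M\eta_n$, the vectors $\tilde u_i/\eta_n$ are obtained from
these points exactly by (\ref{lim}). The result is continuous in the points and
in the initial value, unless two times coincide or some $h+g\cdot X_i$ vanishes.
These exceptions have probability zero. Letting $M\to\infty$ proves
(\ref{window}).

\emph{The limit dynamics forgets.} We show that there are $\Lambda>1$ and a law
$\rho_*$ with a density such that, for every compact $\mathcal C\subset\cZ$ and
some $\kappa=\kappa(\mathcal C)>0$,
\begin{equation}
P_\Lambda(z,\cdot)\ge\kappa\rho_*\qquad(z\in\mathcal C). \label{doeblin}
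\end{equation}
As is usual for such processes \cite{Ben15}, this is reduced to a control
problem. We work with $K+1$ points up to translation. A \emph{move} with
parameter $w$ is allowed if one point is strictly highest in the direction
$g(w)$, and it shifts that point by $-g(w)$. Being allowed is an open condition,
and by (\ref{gap}) allowed moves have a positive rate density. By analyticity, a
given nonzero vector is orthogonal to $g(w)$, or equal to it, only for a null
set of $w$.

Let $\cW$ be the open set of configurations for which there is a $w$ with
\begin{equation}
0<|g(w)\cdot(z_i-z_j)|<|g(w)|^2\qquad\mbox{for all }i\ne j. \label{W}
\end{equation}
It is preserved by $z\to\theta z$ for $0<\theta\le1$. It contains all
configurations in $\cZ$ of sufficiently small diameter, and these form a
connected set because $d\ge2$. So $\cW$ is connected.

Every $z\in\cZ$ can be moved into $\cW$. Fix $w$ with $g=g(w)\ne0$, and move a
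highest point as long as the spread of the heights $g\cdot z_i$ is at least
$|g|^2$. The least height does not change, so after a bounded number of moves
the spread is less than $|g|^2$. To break ties and to keep the points distinct,
use for each move a generic parameter close to $w$. The unperturbed heights take
only finitely many values. So, for small enough perturbations, the point moved
is always a highest one of the unperturbed configuration. The final inequality
is strict, and thus (\ref{W}) holds at the end for a generic parameter near $w$.

Now let $z$ and $w$ satisfy (\ref{W}). Move each of the $K+1$ points once, from
the highest downwards, with parameter $w$. All these moves are allowed, since a
moved point lands below all unmoved ones. This \emph{round} returns $z$ up to
translation. We can choose $w^1,\dots,w^d$, so near $w$ that they satisfy
(\ref{W}), such that the ranges of the derivatives $Dg(w^k)$ together span
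$\R^d$. Otherwise a nonzero linear form of $g(\cdot)$ would be constant near
$w$, and hence on the whole ball, contrary to (A3).

Perform the $d$ corresponding rounds, and let each move have its own parameter
$w_i^k$ near $w^k$. Point $i$ is displaced by $-\sum_kg(w_i^k)$. The map from
the parameters to the displacement of the configuration is therefore a
submersion. The moves remain allowed for all starting points near $z$. Hence any
two configurations sufficiently near $z$ can be moved into each other. As $\cW$
is connected, every $z\in\cZ$ can be moved to one fixed $z_*\in\cW$.

Let the process perform the $d$ rounds belonging to $z_*$, and no other jump,
during a short interval $[1,\Lambda_1]$. The factors $1/\alpha$ and $\Lambda_1$
perturb the submersion only slightly in $C^1$. The rate densities of these moves
are bounded below, and the total rate is bounded above. So the inverse function
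theorem gives $P_{\Lambda_1}(z,\cdot)\ge\kappa_1\rho_*$ for all $z$ in a
neighbourhood $O$ of $z_*$, with $\rho_*$ uniform on a small ball.

Finally, $P_2(z,O)>0$ for every $z\in\cZ$. The process may rest until just
before $\alpha=2$, and then approximately perform the moves that take $2z$ to
$z_*$. This lower bound is uniform near $z$, and hence on compact sets. So
(\ref{doeblin}) holds with $\Lambda=2\Lambda_1$.

\emph{Conclusion of the proof.} Fix $q>0$. Consider sequences $\rho_j$, where
$\rho_j$ is a limit point of the laws of $U^t$ given $\cE$, for some schedule
and initial law with $\liminf b_t\ge j$ and $\Pr(\cE)\ge q$. Let $\cL$ be the
set of all limit points of such sequences. It is tight in $\cZ$. We may assume
that it is nonempty, as otherwise there is nothing to prove for this $q$.

Every $\rho\in\cL$ has the form $\rho'P_\Lambda$ with $\rho'\in\cL$. Indeed, by
martingale convergence, the probability of $\cE$ given the past at time
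$n=\lfloor t/\Lambda\rfloor$ tends to $\one_\cE$ in $L^1$. So for bounded $\psi$,
\[
\E[\psi(U^t);\cE]=\E\big[\E(\psi(U^t)\mid U^n);\cE\big]+o(1).
\]
For each $j$, take times $t$ along which the conditional law of $U^t$ tends to
$\rho_j$ and that of $U^n$ tends to some $\rho_j'$. Pass to a subsequence with
$\rho_j\to\rho$ and $\rho_j'\to\rho'$, and choose one sufficiently late time for
each $j$. Then (\ref{window}) gives $\rho=\rho'P_\Lambda$.

Enlarge $\cL$ by all images of its elements under permutations of
$\{0,\dots,K\}$. The enlarged family is still tight in $\cZ$ and still has this
property. Let $D$ be its diameter in total variation, and suppose that $D>0$.
Choose a compact $\mathcal C\subset\cZ$ to which every member gives mass at
least $1-D/2$. If two members are at distance $D'\le D$, the positive and the
negative part of their difference each have mass at least $D'-D/2$ on
$\mathcal C$. By (\ref{doeblin}), their images under $P_\Lambda$ are at distance
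at most
\[
D'-\kappa(D'-D/2)_+\le(1-\kappa/2)D .
\]
But every member is such an image, a contradiction. So $\cL$ consists of a
single law $\pi$, which is invariant under permutations and under $P_\Lambda$.

Adding any other $P_\Lambda$-invariant law on $\cZ$ to the family shows that
there is no other. Hence $\pi$ depends only on $K$ and $c\nu$. Each fixed
sequence of jumps acts as an invertible affine map, so $P_\Lambda$ preserves
absolute continuity. By (\ref{doeblin}), a nonzero singular part of $\pi$ would
lose mass under $P_\Lambda$. Thus $\pi$ has a density, and its second moments
are finite by (\ref{second}). In case (a), with $q=\Pr(\cE)$, every limit point
of the conditional laws belongs to $\cL$, which proves (a). A failure of (b)
would produce an element of $\cL$ different from $\pi$.

For the last assertion let $b_t=b$. With $J_\theta=J'+\theta\Delta$ we have
\[
\tau(a-a')=-\int_0^1\beta\,\phi'\big(\beta F(J_\theta,\xi)\big)\,
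\nabla_JF(J_\theta,\xi)\cdot\Delta\;d\theta .
\]
By (\ref{slab}) and (A3) with $r=1/\beta$, it follows that
$\E\,\tau(a-a')\bar G=-\Sigma\Delta+o(|\Delta|)$ as $t\to\infty$ and
$J,J'\to B$. Also $\E\,m^2(a-a')^2\le C\beta|\Delta|^2$. So near $B$ and at late
times, (\ref{pair}) gives
\[
\E|\Delta^+|^2\le\big(1-(2\lambda'-Cb)\eta\big)|\Delta|^2 .
\]
For small $b$ and $\varepsilon$, the process $t^{2+\varepsilon}|\Delta^t|^2$ is
thus a nonnegative supermartingale while both students stay near $B$. Hence
$t\Delta^t\to0$ on $\cE$, and Theorem~2 is proved.

The corollary follows quickly. Apply (\ref{sig}), with $\beta=\infty$, and (A3)
to the test distribution. The probabilities that exactly the members of $S$
answer $+1$, divided by $\eta_t$, converge jointly in law to
$\int\gamma_S(Z,g)\,\nu'(dg)$, where $Z$ has law $\pi$. In particular
$\epsilon_{ij}^t/\eta_t$ converges to $\int|g\cdot(Z_i-Z_j)|\,\nu'(dg)$. This
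seminorm is not zero, because (A2) excludes an atom of $\nu'$ at $0$. Since
$\pi$ has a density, ties have probability zero. The relevant ranks are then
uniform by exchangeability, which gives (i) and (iii).

For (ii), write $\one\{\tau=1\}-f$ as the average over $i$ of
$\one\{\tau=1\}-\one\{\sigma_i=1\}$. Exchanging $0$ and $i$ reverses the sign of
the $i$-th term and changes $f$ by at most $1/K$. Averaging each term with its
image gives the bound. For (iv), $Z_1-Z_2$ has the law of $Z_1$. So
$\E(e\cdot Z_1)(e\cdot Z_2)=\frac12\E(e\cdot Z_1)^2$ for every $e$.

It remains to check the assumptions for specific architectures. We begin with
the normalized perceptron, for which $F=J\cdot\xi$, $|J|=1$ and
\[
J^+=\frac{J+\eta\tau a\xi}{|J+\eta\tau a\xi|}.
\]
For Gaussian $\phi$ this is the soft perceptron rule of \cite{Urb99}.
\emph{Let $N\ge3$. Let the inputs have a continuous density which decays faster
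than any power and does not vanish identically on $B^\perp$. Let the initial law
be any law without atoms on the hemisphere $B\cdot J>0$. Then
{\rm (A1)--(A4)} hold, and $\Pr(\cE)=1$ whenever $\liminf b_t>0$.}

The hemisphere is invariant under the dynamics. On it we use as weights the
coordinates $u\in B^\perp$ given by $J=(B+u)/\omega$, where
$\omega=\sqrt{1+|u|^2}$. Then $d=N-1$ and
\[
g=\xi-yB,\qquad F=\frac{y+g\cdot u}{\omega},\qquad
G=\frac{\omega\,(g-yu)}{(1+\omega v|y|)^2}.
\]
So (A1) holds with $m=C(1+|\xi|)^2$. Take $(F,g)$ as integration variables. This
gives (A2) with $p=1/2$, since a line has positive codimension in $B^\perp$. It
also gives (A3), the density of $\nu$ being the restriction of the input density
to $B^\perp$. Two distinct students can merge only if $\xi$ lies in their span,
which gives (A4).

For the convergence, note that $a\tau F\le C/\beta$. Hence
$|J+\eta\tau a\xi|\le1+\zeta_t$, where $\zeta_t=C\eta/\beta+\eta^2|\xi|^2$ is
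almost surely summable, and
\[
B\cdot J^+\ge\frac{B\cdot J+\eta a|y|}{1+\zeta_t}.
\]
It follows that $B\cdot J^t$ has a positive limit and that
$\sum_t\eta a|y|<\infty$. Suppose the limit is less than $1$. Then $J^t$
eventually stays in a compact set on which the continuous function
$\E[\min(|y|,1);\mbox{error}]$ is positive. On an error $a\ge1/2$. So the
conditional means of the bounded terms $\eta a\min(|y|,1)$ have an infinite sum.
By L\'evy's conditional Borel--Cantelli lemma, so do the terms themselves, a
contradiction. For standard Gaussian inputs $\lambda=1/\sqrt{2\pi}$, and the
optimal rate $c=2\sqrt{2\pi}$ of \cite{Urb99} is covered.

Our second example is the fully connected soft committee machine \cite{Saa95},
\[
F=\sum_{k=1}^H\tanh(W_k\cdot\xi+\theta_k),
\]
with all $W_k$ and $\theta_k$ trained by (\ref{rule}).
\emph{Let $H\ge3$ and let the teacher's $W_k$ be linearly independent. Let the
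inputs have a continuous, compactly supported density which does not vanish
identically on the teacher's decision surface. Let $\phi$ be analytic and let
the initial law have a density. Then {\rm (A1)--(A4)} hold.}

Here (A1) holds with constant $m$. Denote the teacher's hidden activations by
$x_k$. The vector $g$ has the blocks $(1-x_k^2)(\xi,1)$, and
$\nabla_\xi F(B,\xi)=\sum_k(1-x_k^2)W_k\ne0$. So $F(J,\cdot)$ can serve as a
local coordinate, uniformly for $J$ near $B$. This gives the limit in (A3), with
$\nu$ the image under $g$ of the surface measure weighted by the input density
divided by $|\nabla_\xi F|$. The first block of $g$ shows that
$\ell_e\le\varepsilon$ confines $\xi$ to a set of diameter $O(\varepsilon)$.
Thus $\Pr(|F|\le r,\ \ell_e\le\varepsilon)\le Cr\varepsilon^{N-1}$, and (A2)
holds with $p=1/2$.

The decision surface is parametrized analytically by the point $x$ of the
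polytope $\{\sum_kx_k=0,\ |x_k|<1\}$ and by the component $\xi^\perp$ orthogonal
to the $W_k$. An affine relation between the components of $g$ on an open piece
extends to the whole surface, and has the form
\[
\sum_k(1-x_k^2)\Big(A_{k0}+\sum_{j=1}^HA_{kj}\,{\rm artanh}\,x_j
+A_k'\cdot\xi^\perp\Big)=A .
\]
For $H\ge3$ the functions $1,x_1^2,\dots,x_H^2$ are linearly independent on the
polytope, as one sees at $0$ and at the points with just two nonzero
coordinates. So $A_k'=0$. At a generic point of the face $x_j=1$ only
${\rm artanh}\,x_j$ is singular. Its singularity is logarithmic, so its
polynomial coefficient must vanish identically. Hence $A_{kj}=0$, and then
$A_{k0}=A=0$. This completes (A3).

For fixed $\xi$ the update is analytic in the weights, or piecewise so if
$\beta=\infty$. The Jacobian of each analytic expression tends to $1$ as all
$\theta_k\to\infty$, so it vanishes only on a null set. Given the inputs, the
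students therefore remain independent with absolutely continuous laws, and (A4)
follows.

For this machine $\Pr(\cE)>0$ if $t_0$ is large, $b_t\ge1$, and the initial law
charges every neighbourhood of $B$. Indeed, by (\ref{drift}),
$|u^t|^2+C\sum_{k\ge t}\eta_k^3$ is a supermartingale until $|u|$ exceeds
$\delta$. Students starting near $B$ thus stay within $\delta$ with probability
close to one, and then converge by (\ref{second}). The students may also
converge to copies of the teacher with differently permuted hidden units.
Relabelling the units of each student independently and uniformly at the start
changes no output. It turns conditioning on convergence up to permutation into
conditioning on $\cE$, so (i) and (ii) hold on this larger event as well.

Under the stated conditions, then, an online ensemble acquires the symmetry of
Gibbs learning without a prior and without storing any example. The initial
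spread may be arbitrarily small, because the hard rule amplifies it to exactly
the spread that the errors have, whereas a very soft rule destroys it.
Theorem~2 is asymptotic and concerns binary labels in fixed dimension. Its proof
uses both the absence of label noise and the identifiability of the teacher.
Whether the same mechanism accounts for the calibration observed in
overparametrized deep networks is not decided here.

\end{document}
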